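# Poisson statistics of the spikes in the late-time spectral form factor of the SYK model at infinite temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

**The spectral form factor of a single chaotic sample has deep, narrow downward spikes. Bunin, Foini and Kurchan attributed them to near-misses of Fisher zeroes. They left open whether the spikes are independent, and whether this picture accounts for all the large spikes of the SYK model. We answer both questions for the late-time plateau of the quartic SYK model at infinite temperature, with $N\equiv2 \bmod 4$ fermions. For a typical sample, and a window of length $e^{bN}$ placed at a typical point of the infinite time axis, the deepest spikes converge to a Poisson process with explicit intensity. Each of them lies next to a simple Fisher zero, and the predicted large deviation law holds. Any $b>0$ is allowed, and no random matrix hypothesis is made. The main step is to show that a random walk whose steps are differences of SYK levels rarely returns exponentially close to its origin. The same argument shows that, with high probability, the form factor has no exponentially accurate revival between times $1$ and $e^{bN}$.**

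## 1 Introduction

The spectral form factor (SFF) is the squared modulus of the partition function at complex temperature. Its ensemble average is a standard probe of chaos, notably in the Sachdev-Ye-Kitaev (SYK) model [1]. In a single sample it never settles down [2], and its logarithm shows very deep spikes.

Bunin, Foini and Kurchan [3] explained these spikes as close passages of the time axis to Fisher zeroes. They predicted that a window of length $e^{bN}$ contains about $e^{(b-a)N}$ spikes in which $|Z|$ drops by a factor $e^{-aN}$. They asked whether such spikes become independent, as collisions do in the Boltzmann-Grad limit, and whether the estimate covers all the large spikes of SYK.

Their analysis rests on a model of random levels in the spirit of Derrida [4], whose original model is treated rigorously in [5]. Further heuristic and numerical support appears in [6], and Gaussian behaviour at a single time is studied in [7] for rationally independent levels. For quartic SYK itself, the rigorous asymptotics of Benigni and Cipolloni [8] reach times of order $\sqrt{\log N}$.

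In this paper we prove the prediction of [3], and the independence of the spikes, for typical late windows of the infinite-temperature SFF of SYK with $N\equiv2\bmod4$.

Poisson laws for near-minima and nearest zeroes are known for random polynomials, through the work of Yakir and Zeitouni [9], Cook and Nguyen [10], and Michelen and Sahasrabudhe [11]. There the frequencies are integers and the covariance is explicit. Here the frequencies are the SYK levels, and the covariance is the partition function itself, at exponentially long times.

Rational independence of the levels does not resolve this difficulty. If the levels lay on a lattice of spacing $N^{-10}$, the SFF would be periodic and the Poisson law would fail. An arbitrarily small displacement makes such a spectrum rationally independent, while leaving it as close to periodic as one likes on every window of length $e^{bN}$. We must therefore exclude approximate arithmetic structure among $2^{N/2-1}$ levels, at exponential resolution, using only $O(N^4)$ random couplings.

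The idea is that a signed sum of levels is unlikely to be small unless its whole gradient with respect to the couplings is small. This lifts a one-dimensional random walk to a walk in high dimension, which is transient.

The paper is organised as follows. Section 2 states the results. Section 3 proves a criterion for Poisson spikes in a sum with random phases and arbitrary frequencies. Section 4 shows that SYK satisfies it.

## 2 Spikes and Fisher zeroes

Let $\chi_1,\dots,\chi_N$ be Majorana fermions with $\{\chi_j,\chi_k\}=2\delta_{jk}$. For $I=\{i<j<k<l\}$ put $\Psi_I=\chi_i\chi_j\chi_k\chi_l$, and let

$$H=H(J)=\sum_I J_I\Psi_I,\qquad Z(\beta)=\operatorname{Tr}e^{-\beta H}.$$

The $M=\binom N4$ couplings are independent centred Gaussians of variance $1/M$. The extensive normalisation multiplies $H$ by $\sqrt N$, which at infinite temperature only changes the unit of time.

Throughout, $N\equiv2\bmod4$. This is the unitary symmetry class. As recalled in Section 4, there are then $d=2^{N/2-1}$ distinct levels $E_i$, each doubly degenerate. The plateau of $|Z(it)|^2$ has height $4d$, so we set

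$$F(t)=\frac{|Z(it)|}{\sqrt{4d}}.$$

A *spike* is a local minimum of $F$.

We fix a sample and observe it on a window $[t_0,t_0+L]$, with $t_0$ uniform in $[0,T]$. We let $T\to\infty$ first and $N\to\infty$ afterwards. Precisely, an average over $t_0$ is said to converge if the $\limsup_{T\to\infty}$ of its distance from the stated limit tends to zero in probability over the couplings.

**Theorem 1.** *Fix $b>0$, and let $L=e^{bN+o(N)}$ be deterministic. In the limit just described:*

*(a) The points $\big((t-t_0)/L,\;LF(t)\big)$, where $t$ runs over the spikes in the window, converge in law to a Poisson process on $(0,1)\times[0,\infty)$ with constant intensity $1/\sqrt\pi$. Moreover, for $u>0$,*

$$\operatorname{Prob}\Big(\min_{[t_0,t_0+L]}F>\frac uL\Big)\longrightarrow e^{-u/\sqrt\pi}.$$

*(b) Fix $u>0$ and any sequence $\omega_N\to\infty$. With probability tending to one, for every $t$ in the window with $F(t)\le u/L$ there is a simple zero of $Z$ at distance less than $\omega_N/L$ from $it$.*

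*(c) Let $\mathcal N(a)$ be the number of intervals $[t_0+j,t_0+j+1]$, $j\in\mathbb N_0$, in the window on which $F$ goes below $e^{-aN}$. For $0<a<b$ we have $\frac1N\log\mathcal N(a)\to b-a$ in probability. For $a>b$, $\mathcal N(a)=0$ with probability tending to one.*

The proof also gives a statement about the first $e^{bN}$ units of time, with no time average.

**Theorem 2.** *For every $b,c>0$, with probability tending to one over the couplings,*

$$\left|\frac{Z(it)}{Z(0)}\right|^2\le1-e^{-cN}\qquad\text{for all }1\le t\le e^{bN}.$$

Lower bounds on recurrence times are known for models of random eigenvalues [12], and for the *mean* recurrence time of generic local Hamiltonians [13]. Theorem 2 concerns the *first* accurate recurrence of a few-body Hamiltonian.

Below, $c$ and $C$ denote positive constants that may change from line to line, and "whp" means with probability tending to one.

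## 3 The random phase model

Consider a sequence of finite families of weights $w_i>0$ with $\sum w_i=1$, real frequencies $x_i$, and lengths $L\to\infty$. Let the $\zeta_i$ be independent and uniform on the unit circle, and put

$$f(t)=\sum_i\sqrt{w_i}\,\zeta_ie^{-itx_i},\qquad r(s)=\sum_iw_ie^{-isx_i},\qquad X=1+\max_i|x_i|.$$

The entire function $f$ is stationary on the real line, with covariance $r$. We assume:

- **(A1)** $\sum w_ix_i=0$, $\sum w_ix_i^2\to1$, $\sum w_ix_i^4=O(1)$, $X=L^{o(1)}$, and $\max w_i\le L^{-c}$ for some $c>0$.
- **(A2)** $1-|r(s)|^2\ge L^{-o(1)}\min(s^2,1)$, uniformly for $0\le s\le3L$.
- **(A3)** $\displaystyle\frac1L\int_1^{3L}\frac{|r(s)|^2}{1-|r(s)|^2}\,ds\to0$.

**Proposition 3.** *Under (A1)–(A3), statements (a) and (b) of Theorem 1 hold for $|f|$ on $[0,L]$, with the zeroes of $f$ in the $t$-plane in place of the Fisher zeroes. Also, for fixed $u$, whp $(|f|^2)''>0$ at every point of $[0,L]$ where $|f|\le u/L$.*

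We compute two moments of the process of zeroes, and then identify its limit by an invariance property. The use of invariance follows Yakir and Zeitouni [9], who build on Biskup and Louidor [14] and Liggett [15].

### Two estimates

Let $\mathcal S=\{|\operatorname{Re}t|\le5L,\ |\operatorname{Im}t|\le1/X\}$.

**Lemma 4.** *Fix $\varepsilon>0$, and let $g(t)=\sum c_i\zeta_ie^{-itx_i}$. Then $\sup_{\mathcal S}|g|\le L^\varepsilon\|c\|_2$ outside an event of probability $O(L^{-10})$.*

*Proof.* For $|\operatorname{Im}t|\le2/X$ we have $\mathbb E|g(t)|^{2k}\le C_k\|c\|_2^{2k}$. The sub-mean-value inequality on discs of radius $1/X$ gives $\mathbb E\sup_{\mathcal S}|g|^{2k}\le C_kLX\|c\|_2^{2k}$. Apply Markov's inequality with $k$ large. ∎

**Lemma 5.** *Fix $k$. Let $u_i\in\mathbb C^k$ satisfy $\sum u_iu_i^*=1$ and $|u_i|^2\le\mu$. As $\mu\to0$, the density of $\sum\zeta_iu_i$ converges uniformly to $\pi^{-k}e^{-|z|^2}$.*

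*Proof.* The characteristic function is the product of Bessel functions $\prod_iJ_0(|\xi^*u_i|)$. It tends pointwise to $e^{-|\xi|^2/4}$. Since $|J_0(y)|\le(1+cy^2)^{-1/4}$, concavity of the logarithm bounds the product by $(1+c\mu|\xi|^2)^{-1/(4\mu)}$. This bound increases with $\mu$ and is integrable at $\mu=1/(8k)$. Fourier inversion and dominated convergence finish the proof. ∎

By (A1), Lemma 5 applies to $(f(t),f'(t))$, whose covariance tends to the identity.

For the pair $(f(t),f(t+s))$, orthonormalisation gives the vectors

$$u_i=\sqrt{w_i}\,e^{-itx_i}\Big(1,\ \frac{e^{-isx_i}-r(s)}{\sqrt{1-|r(s)|^2}}\Big).$$

We have $|e^{-isx_i}-r(s)|\le2X\min(s,1)$, so (A1) and (A2) give $\max|u_i|\to0$. Hence

$$\mathbb P\big(|f(t)|\le\epsilon,\ |f(t+s)|\le\epsilon\big)\le\frac{C\epsilon^4}{1-|r(s)|^2},\qquad0<s\le3L.\tag{1}$$

By (A3), the average of $|r|$ over $[0,3L]$ tends to zero. So do the averages of $|r'|$ and $|r''|$, by comparison with finite differences, since $r''$ and $r'''$ are bounded. We can therefore choose $\eta_L\to0$, with $\eta_L\ge L^{-1/2}$, so that the set of *bad lags*

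$$\mathcal B=\{s\in[L^{-1/2},3L]:\ |r(s)|+|r'(s)|+|r''(s)|>\eta_L\}$$

has measure $o(L)$. Using (A2) for $s\le1$ and (A3) for $s\ge1$,

$$\frac1L\int_{\mathcal B}\frac{ds}{1-|r(s)|^2}\to0.\tag{2}$$

For the other lags in $[L^{-1/2},3L]$, Lemma 5 shows that the density of $(f(t),f'(t),f(t+s),f'(t+s))$ converges uniformly to the standard Gaussian density.

### Two moments of the zeroes

Let $\mathcal G$ be the event that $|f''|\le L^{1/10}$ on $\mathcal S$. By Lemma 4, $\mathbb P(\mathcal G^c)=O(L^{-10})$. On $\mathcal G$, Taylor's formula and Rouché's theorem give the following for each fixed $C$.

> **(N)** Suppose $|\operatorname{Re}t|\le3L$, $|\operatorname{Im}t|\le C/L$, $|f(t)|\le C/L$ and $1/C\le|f'(t)|\le C$. Then $f$ has exactly one zero within distance $L^{-1/5}$ of $t$. It is simple and equals $t-f(t)/f'(t)+o(1/L)$. On this disc $f'$ varies by $o(1)$.

Give each simple zero $z$ the *mark*

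$$(\tau,h,m)=\big(\operatorname{Re}z/L,\ \ L|f'(z)|\operatorname{Im}z,\ \ |f'(z)|\big).$$

Let $\Pi$ be the point process of marks in $(-1,2)\times\mathbb R\times(0,\infty)$, declared empty off $\mathcal G$, and let

$$d\nu=\tfrac2\pi m^2e^{-m^2}\,d\tau\,dh\,dm.$$

**Lemma 6.** *For continuous, compactly supported $\phi\ge0$,*

$$\mathbb E\,\Pi(\phi)\to\nu(\phi),\qquad\operatorname{Var}\Pi(\phi)\to\nu(\phi^2).$$

*Moreover, whp any two distinct zeroes with marks in a fixed compact set satisfy $|r(\operatorname{Re}z-\operatorname{Re}z')|\le2\eta_L$.*

*Proof.* Take a continuous, compactly supported $\vartheta\ge0$ with integral one. Define

$$\omega(t)=-Lf(t)\frac{|f'(t)|}{f'(t)},\qquad\Phi(t)=|f'(t)|\;\vartheta(\operatorname{Re}\omega(t))\;\phi\big(t/L,\operatorname{Im}\omega(t),|f'(t)|\big),$$

with $\Phi=0$ where $f'=0$, and

$$\Lambda_1=L\int\Phi(t)\,dt,\qquad\Lambda_2=L^2\iint_{|t-t'|\ge L^{-1/2}}\Phi(t)\Phi(t')\,dt\,dt'.$$

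Since $\Phi(t)$ vanishes unless $|f(t)|\le C/L$, uniform convergence of the density of $(f,f')$ gives

$$\mathbb E\Lambda_1\to\frac1{\pi^2}\int|p|e^{-|p|^2}\phi(\tau,h,|p|)\,d\tau\,dh\,d^2p=\nu(\phi).$$

In the same way, lags outside $\mathcal B$ contribute $\nu(\phi)^2+o(1)$ to $\mathbb E\Lambda_2$. By (1) and (2), bad lags contribute at most $CL^{-1}\int_{\mathcal B}(1-|r|^2)^{-1}=o(1)$. The event $\mathcal G^c$ is negligible, because $\Lambda_1,\Lambda_2\le CL^4$.

On $\mathcal G$, (N) shows that $\Phi$ is supported within $O(1/L)$ of zeroes whose marks lie in a fixed compact set $\mathcal K$. These zeroes are at least $L^{-1/5}$ apart. Near one of them,

$$\omega(t)=L|f'(z)|(z-t)+o(1).$$

So each contributes $\phi(\text{mark})+o(1)$ to $\Lambda_1$, and $\Lambda_2$ is the sum of the products of these contributions over ordered pairs of distinct zeroes.

Applying this to a test function that is at least one on $\mathcal K$ shows that $\mathbb E\,\Pi(\mathcal K)^2=O(1)$. The $o(1)$ errors are therefore negligible in expectation, and both limits follow. For the same test function, a pair violating the last assertion contributes at least $1/4$ to the bad-lag part of $\Lambda_2$, since $r$ is Lipschitz. That part has mean $o(1)$. ∎

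### Independence

By Lemma 6, $\Pi$ is tight. Every subsequential limit $\Pi_\infty$ has mean $\nu$ and satisfies $\operatorname{Var}\Pi_\infty(\phi)\le\nu(\phi^2)$. By monotone convergence this extends to bounded, continuous, $\nu$-integrable $\phi\ge0$.

Fix $K>0$, put $\gamma=K/L$, and replace $\zeta_i$ by $\tilde\zeta_i=\zeta_ie^{i\gamma g_i}$, with independent standard real Gaussians $g_i$. The new function $\tilde f$ has the same law as $f$, and

$$\tilde f=f+\gamma G+\mathcal R,\qquad G(t)=i\sum_j\sqrt{w_j}\,g_j\zeta_je^{-itx_j}.$$

Apply Lemma 4 conditionally on the $g_i$. It shows that whp $|G|,|G'|\le L^{1/10}$ and $|\mathcal R|,|\mathcal R'|\le L^{-3/2}$ on $\mathcal S$.

Conditionally on $\zeta$, the process $G$ is Gaussian. For real $t,t'$,

$$\mathbb E[G(t)\overline{G(t')}\mid\zeta]=r(t-t'),\qquad\mathbb E[G(t)G(t')\mid\zeta]=-\sum_jw_j\zeta_j^2e^{-i(t+t')x_j}.$$

The last sum is whp uniformly $o(1)$ for $t,t'\in[-L,2L]$, by Lemma 4 and $\sum w_j^2\le L^{-c}$.

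Consider the zeroes of $f$ with marks in a compact set $\mathcal K$. Their number is tight. By (N) for $\tilde f$, each such zero $z$ moves to $z-\gamma G(\operatorname{Re}z)/f'(z)+o(1/L)$. Its mark becomes

$$(\tau,\ h+K\xi_z,\ m)+o(1),\qquad\xi_z=-\operatorname{Im}\Big(G(\operatorname{Re}z)\frac{|f'(z)|}{f'(z)}\Big).$$

By the last assertion of Lemma 6, the conditional covariance matrix of the Gaussian variables $\xi_z$ tends to $\frac12$ times the identity.

The pair $(\tilde\zeta,-g)$ has the same law as $(\zeta,g)$, so the argument also runs backwards. The two correspondences are inverse to each other, by the uniqueness in (N). Thus, with probability as close to one as we like when $\mathcal K$ is large, every zero of $\tilde f$ with mark in $\operatorname{supp}\phi$ comes from a zero of $f$ with mark in $\mathcal K$. Passing to the limit and then enlarging $\mathcal K$,

$$\mathbb Ee^{-\Pi_\infty(\phi)}=\mathbb E\prod_{\mathrm x\in\Pi_\infty}\big(1-\psi_K(\mathrm x)\big).$$

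Here $\psi_K$ is the convolution of $1-e^{-\phi}$, in the variable $h$, with the centred Gaussian of variance $K^2/2$.

We have $\psi_K\le C/K$. Also $\nu(\psi_K)=\nu(1-e^{-\phi})$, because $\nu$ is invariant under translation of $h$. So $\Pi_\infty(\psi_K)$ has this mean and variance $O(1/K)$. Letting $K\to\infty$ gives

$$\mathbb Ee^{-\Pi_\infty(\phi)}=e^{-\nu(1-e^{-\phi})}.$$

Hence $\Pi$ converges to the Poisson process of intensity $\nu$.

### Every deep spike is a near-miss

It remains to exclude deep points with a very small or very large slope. We claim that for $R\ge1$,

$$\mathbb P\big(\exists t\in[0,L]:\ |f(t)|\le u/L,\ |f'(t)|\notin[1/R,R]\big)\le C_u/R+o(1).\tag{3}$$

The bounded density of $(f,f')$ gives $\mathbb P(|f(0)|\le\epsilon,\ |f'(0)|\le2m)\le C\epsilon^2m^2$.

For large slopes, split the indices into two sets of weight at least $1/3$, and write $f=f_1+f_2$ accordingly. Each $f_a(0)$ has bounded density by Lemma 5. If $|f'(0)|\ge m/4$, then one of the $|f_a'(0)|$ is at least $m/8$. Use Chebyshev's inequality for that part and the density bound for the other. This gives $\mathbb P(|f(0)|\le\epsilon,\ |f'(0)|\ge m/4)\le C\epsilon^2m^{-2}$.

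Now let $m=2^jL^{-1/5}$ with $j\ge1$. Suppose that $\mathcal G$ holds, that $|f(t)|\le u/L$, and that $m/2<|f'(t)|\le m$. On the interval $[t,t+1/(Lm)]$ we then have $|f|\le(u+2)/L$ and $m/4\le|f'|\le2m$. Apply Markov's inequality to the length of the set where these bounds hold. The probability that such a $t$ exists is at most $C_u\min(m^3,m^{-1})$. The same argument bounds the case $|f'(t)|\le L^{-1/5}$ by $C_uL^{-3/5}$. Summing over $j$ proves (3).

On $\mathcal G$ and outside the event in (3), (N) puts every point with $|f|\le u/L$ within $O(1/L)$ of a simple zero. Near that zero,

$$L^2|f(t)|^2=h^2+m^2L^2(t-\operatorname{Re}z)^2+o(1),\qquad(|f|^2)''=2m^2+o(1).$$

Each such zero therefore produces exactly one spike, at which $L|f|=|h|+o(1)$.

Let $R\to\infty$. The image of $\nu$ under $(\tau,h,m)\mapsto(\tau,|h|)$ has density $\frac4\pi\int_0^\infty m^2e^{-m^2}dm=1/\sqrt\pi$. Whp the endpoint values $|f(0)|$ and $|f(L)|$ exceed $u/L$, which gives the law of the minimum. This proves Proposition 3. ∎

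## 4 The SYK model

Write $\langle\cdot\rangle$ for the average over couplings and $\operatorname{tr}$ for the normalised trace. For a fixed sample, $\mathsf E$ and $\mathsf P$ refer to independent uniform choices of levels. Whp $|J|^2=\operatorname{tr}H^2=1+o(1)$. We use three standard inequalities.

- **Hypercontractivity** (Carlen and Lieb [16]). For $v\in\mathbb R^M$ and $p\ge2$, $(\operatorname{tr}|H(v)|^p)^{1/p}\le(p-1)^2|v|$.
- **Carbery and Wright** [17]. A nonzero polynomial $P$ of degree $D$ in Gaussian variables satisfies $\operatorname{Prob}\big(|P|\le\theta\langle P^2\rangle^{1/2}\big)\le CD\theta^{1/D}$.
- **Esseen** [18]. A random vector $W\in\mathbb R^m$ with characteristic function $\varphi$ satisfies $\mathsf P(|W|\le\lambda)\le C_{m,c}\lambda^m\int_{|\xi|\le c/\lambda}|\varphi(\xi)|\,d\xi$.

### Rational independence of the levels

Reversing the order of the Majorana factors is a trace-preserving anti-automorphism. It fixes $H$ and, for $N\equiv2\bmod4$, changes the sign of $\chi_1\cdots\chi_N$. Hence $\operatorname{tr}(\chi_1\cdots\chi_NH^k)=0$ for all $k$, and the two parity sectors have the same spectrum.

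Put $n=N/2$ and $\sigma_a=i\chi_{2a-1}\chi_{2a}$. We work in the sector spanned by the configurations $z\in\{\pm1\}^n$ with $\prod z_a=1$. The space of couplings contains the *Ising subspace*

$$H=\sum_{a<b}c_{ab}\sigma_a\sigma_b,\qquad E_z=\sum_{a<b}c_{ab}z_az_b.$$

Since $n$ is odd, $z$ and $-z$ are never both in the sector, so the linear forms $E_z$ are distinct. The discriminant $\Delta(J)=\prod_{i\ne j}(E_i-E_j)$ is therefore a nonzero polynomial, and the sector has simple spectrum almost surely. This specialisation is also used by He [19].

Algebraic genericity arguments of this kind appear in [20], and spectral ergodicity of generic local Hamiltonians is established in [13]. We include a proof of the version needed for SYK.

**Lemma 7.** *Almost surely, the only integer relations $\sum q_iE_i=0$ are those with all $q_i$ equal.*

*Proof.* Otherwise, by countability and real analyticity, a relation with non-constant $q$ holds identically on an open set. Continue it holomorphically through the connected set $\{\Delta\ne0\}\subset\mathbb C^M$ to a point of the complexified Ising subspace. The part of that subspace where $\Delta\ne0$ is connected, and the levels $E_z$ are single-valued on it. So one fixed relation $\sum q_zE_z=0$, with $q$ non-constant, holds in a $\mathbb C^M$-neighbourhood of each of its points.

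If $z$ and $z'$ differ on the set $S$, then

$$E_z-E_{z'}=2\sum_{a\in S,\,b\notin S}c_{ab}z_az_b,$$

where $c_{ba}=c_{ab}$. This form, taken up to scale, determines the cut $\{S,S^c\}$ and determines $z$ up to a sign on each side. By parity it determines the pair $\{z,z'\}$. So at a generic real point $c^0$ of the hyperplane $E_z=E_{z'}$, no other levels coincide.

In a small complex ball around $c^0$, the other levels are holomorphic, and so are $E_z+E_{z'}$ and $W=(E_z-E_{z'})^2$. If $q_z\ne q_{z'}$, the relation shows that $W$ is the square of a holomorphic function on an open subset of the ball, and hence on the whole ball.

Suppose $z,z'$ differ at exactly two sites $a,b$, and let $e$ be a third site. Perturb by $x\,\sigma_a\sigma_e+y\,i\chi_{2a}\chi_{2b}\sigma_e$. The first operator takes opposite values on $z$ and $z'$. The second exchanges the two states up to a phase. Degenerate perturbation theory gives

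$$W=4(x^2+y^2)+O(|x|^3+|y|^3).$$

The quadratic part has rank two, so $W$ is not a square. Therefore $q_z=q_{z'}$. Double flips connect the sector, so $q$ is constant, a contradiction. ∎

It follows that the differences $E_i-E_1$, $i\ge2$, are rationally independent. By the Kronecker-Weyl theorem, the ratios of the phases $\zeta_i=e^{-it_0E_i}$ equidistribute as $T\to\infty$. Up to a global phase, $Z(i(t_0+t))/\sqrt{4d}$ becomes the function $f$ of Section 3, with

$$w_i=1/d,\qquad x_i=E_i,\qquad r(s)=Z(is)/Z(0).$$

Condition (A1) holds whp, by hypercontractivity and $\|H\|\le\sqrt M|J|$. The work lies in (A2) and (A3).

### From levels to their gradients

Consider the random walk

$$S_k=\sum_{a=1}^k(E_{i_a}-E_{j_a}),\qquad\mathsf Ee^{isS_k}=|r(s)|^{2k}.$$

Since $|r|^2/(1-|r|^2)=\sum_{k\ge1}|r|^{2k}$, condition (A3) asks for few returns of this walk at resolution $1/L$. Its gradient $\nabla S_k$ with respect to $J$ is a random walk in $\mathbb R^M$.

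The next lemma is a form of spectral averaging, in the spirit of Wegner's estimate [21]. Its constants do not depend on $k$.

**Lemma 8.** *For all $k\ge1$ and $L',\lambda>0$,*

$$\frac1{L'}\int_0^{L'}|r(s)|^{2k}ds\le C\,\mathsf P(|\nabla S_k|\le\lambda)+\mathcal E,\qquad\langle\mathcal E\rangle\le\frac{CN^7}{L'\lambda}+Ce^{-N^2/2},$$

*where $\mathcal E\ge0$ depends on the sample.*

*Proof.* Fix all couplings except $x=J_I$. The $d^{2k}$ values of $S_k$ are the eigenvalues of a signed sum of copies of $H$ acting on $2k$ tensor factors. This matrix has the form $A+xB$ with $A,B$ Hermitian. By Rellich's theorem the levels, and hence these sums, form analytic branches $S(x)$.

For all but finitely many $y$, $\det(A+xB-y)$ is a nonzero polynomial in $x$ of degree at most $d^{2k}$. So all the branches together take the value $y$ at most $d^{2k}$ times. Changing variables along each branch,

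$$\int_{\mathbb R}\sum_{\text{branches}}|S'(x)|\,\mathbf 1_{|S(x)|\le\ell}\,dx\le2\ell\,d^{2k}.$$

The density of $J_I$ is at most $\sqrt M/2$. Summing over $I$,

$$\big\langle\mathsf E\big[|\nabla S_k|\,\mathbf 1_{|S_k|\le\ell}\big]\big\rangle\le M^{3/2}\ell\le N^6\ell.\tag{4}$$

Next, bound the indicator of $[0,L']$ by $e^{1/2}e^{-s^2/2L'^2}$. This gives

$$\frac1{L'}\int_0^{L'}|r|^{2k}\le C\,\mathsf Ee^{-L'^2S_k^2/2}\le C\,\mathsf P(|S_k|\le N/L')+Ce^{-N^2/2}.$$

Split the last probability according to whether $|\nabla S_k|\le\lambda$, and apply (4) with $\ell=N/L'$ to the other part. ∎

### Returns after many steps

**Lemma 9.** *For each fixed $m$ there is $C_m$ such that whp, for all $k\ge1$ and $\lambda\ge1$,*

$$\mathsf P(|\nabla S_k|\le\lambda)\le N^{C_m}\big(\lambda/\sqrt k\big)^m.$$

*Proof.* Take disjoint quadruples $I_1,\dots,I_m$. For a random level $E$, let $y\in[-1,1]^m$ have components $y_a=\partial E/\partial J_{I_a}$. Then $\mathsf Ey=0$. Define the $m\times m$ matrix

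$$\mathcal A_{ab}=\mathsf E[y_aE^{2b-1}]=\operatorname{tr}(\Psi_{I_a}H^{2b-1}).$$

Its determinant is a homogeneous polynomial of degree $m^2$ in $J$. When all other couplings vanish,

$$\operatorname{tr}(\Psi_{I_a}e^{zH})=\tanh(zJ_{I_a})\prod_{e=1}^m\cosh(zJ_{I_e}).$$

All odd Taylor coefficients of $\tanh$ are nonzero. Column operations then reduce $\det\mathcal A$ to a nonzero multiple of the Vandermonde determinant $\det(J_{I_a}^{2b-1})$.

So $\det\mathcal A$ has a nonzero coefficient that does not depend on $N$. Projecting onto the corresponding Hermite polynomial gives $\langle(\det\mathcal A)^2\rangle\ge c_mM^{-m^2}$. By Carbery-Wright, whp $|\det\mathcal A|\ge N^{-C_m}$.

The entries of $\mathcal A$ are bounded by hypercontractivity, so its least singular value is at least $N^{-C_m}$. By Cauchy-Schwarz, $\mathsf E(\xi\cdot y)^2\ge N^{-C_m}|\xi|^2$ for all $\xi\in\mathbb R^m$. Since $y$ is bounded,

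$$|\mathsf Ee^{i\xi\cdot y}|^2\le\exp(-N^{-C_m}|\xi|^2)\qquad\text{for }|\xi|\le m^{-1/2}.$$

Apply Esseen's inequality to these $m$ components of $\nabla S_k$. ∎

### Returns after few steps

Lemma 9 says nothing until $k$ exceeds a large power of $N$. For smaller $k$ we need a bound whose sum over $k$ is $o(1)$. We first show that a single step is rarely very small.

**Lemma 10.** *If $\ell\le e^{-cN}$ is deterministic, then whp $\mathsf P(|S_1|\le\ell)\le N^{-1}\log^2N$.*

*Proof.* For a uniform unit vector in the Ising subspace, the mean of $\log|E_z-E_{z'}|$ is at least $-C\log N$ whenever $z\ne z'$. So some unit vector $v$ satisfies $\log|\Delta(v)|\ge-Cd^2\log N$.

Write $J=J^\perp+xv$. By homogeneity, $\Delta(J)=\Delta(v)\prod_a(x-x_a)$, where the $d(d-1)$ complex roots depend only on $J^\perp$. The Gaussian mean of each $\log|x-x_a|$ is at least $-C\log N$. Hence $\langle\log|\Delta|\rangle\ge-Cd^2\log N$.

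The positive part of $\log|S_1|$ has bounded mean. It follows that

$$\langle\mathsf P(|S_1|\le\ell)\rangle\le\frac1d+\frac{C\log N}{\log(1/\ell)}.$$

Markov's inequality completes the proof. ∎

**Lemma 11.** *Let $L=e^{bN+o(N)}$. Whp, for all $k\ge1$,*

$$\mathsf P\big(|\nabla S_k|\le L^{-1/2}\big)\le\frac{CN^{-1/4}\log^2N}{k}.$$

*Proof.* We project the walk onto a plane and show that its steps are not confined to a line.

*Step 1: a second direction.* Let $B_I=\operatorname{tr}(\Psi_IH^2)$. This is a sum of $3\binom{N-4}2$ distinct monomials $\pm2J_{I'}J_{I''}$, one for each unordered pair with $I'\triangle I''=I$. Hence

$$\langle|B|^2\rangle=\frac{12}{M}\binom{N-4}2\asymp N^{-2}.$$

Similarly, $\operatorname{tr}H^3$ is a sum of $O(N^6)$ distinct square-free cubic monomials with coefficients $\pm6$, so $\langle(\operatorname{tr}H^3)^2\rangle=O(N^{-6})$. By Carbery-Wright and Markov, whp

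$$|B|\ge\frac2{N\log N},\qquad|\operatorname{tr}H^3|\le N^{-2}.$$

For a random level $E$, put

$$x=J\cdot\nabla E=E,\qquad y=\frac{B}{|B|}\cdot\nabla E,\qquad Y=(x,y).$$

Both coordinates are centred. They have bounded moments of each fixed order, by hypercontractivity, since $y$ is a diagonal matrix element of $H(B/|B|)$.

The polynomial $g(x)=x^2-|J|^2-x\operatorname{tr}H^3/|J|^2$ is orthogonal to all affine functions of $x$, and

$$\mathsf E[g(x)y]\ge|B|-\frac{|\operatorname{tr}H^3|}{|J|}\ge\frac1{N\log N}.\tag{5}$$

*Step 2: the width of the step distribution.* Let $p=N^{-3/2}$. Let $\rho$ be the infimum of the numbers $\rho'$ for which some affine function $l$ satisfies $\mathsf P(|y-l(x)|>\rho')\le p$.

Any such $l$ has coefficients $O(1+\rho')$. Indeed,

$$\|l(x)\|_2\le1+\rho'+p^{1/4}\|l(x)\|_4,\qquad\|l(x)\|_4\le C\|l(x)\|_2.$$

If $\rho<N^{-2}$, Hölder's inequality would give

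$$\mathsf E[g(x)y]=\mathsf E[g(x)(y-l(x))]\le CN^{-2}+\|g(x)\|_8\|y-l(x)\|_8\,p^{3/4}\le CN^{-9/8}.$$

This contradicts (5). So $\rho\ge N^{-2}$.

*Step 3: a local estimate.* Put $\varphi(\xi)=\mathsf Ee^{i\xi\cdot Y}$ and

$$\delta(\xi)=\min_\theta\|e^{i\xi\cdot Y}-e^{i\theta}\|_2=\sqrt{2-2|\varphi(\xi)|},\qquad A_\eta=\{\delta\le\eta\}.$$

The function $\delta$ is even and subadditive. The use of this property of level sets goes back to Halász [22]. We construct a centred parallelogram $\mathcal P$, of diameter $O(N^2)$, such that

$$\delta\le\tfrac14\ \text{on }\mathcal P,\qquad|A_\eta\cap\mathcal P|\le C\eta^2p^{-1/2}|\mathcal P|\quad\text{for all }\eta>0.\tag{6}$$

Choose $l$ for $\rho'=2\rho$, and put $y'=(y-l(x))/\rho$. Let $\mathcal C=\{|x|\le C_0,\ |y'|\le2\}$. Take the constant $C_0$ so large that $\mathsf P(\mathcal C^c)\le10^{-3}$ and $\operatorname{Var}(x\mid\mathcal C)\ge1/2$.

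There is $\alpha$, with $|\alpha|\le3$, such that $y''=y'-\alpha x$ is uncorrelated with $x$ given $\mathcal C$. Use linear coordinates $(t,s)$ for $\xi$ in which $\xi\cdot Y=tx+sy''+\text{const}$. Let $\mathcal P=\{|t|,|s|\le c\}$, with the constant $c$ so small that $|tx+sy''|\le1/10$ on $\mathcal C$.

Then $\delta\le1/4$ on $\mathcal P$. In the original coordinates, $\mathcal P$ has diameter $O(1+1/\rho)=O(N^2)$.

Let $Y_1,Y_2$ be independent copies of $Y$. Restricting both to $\mathcal C$, we have on $\mathcal P$

$$\delta^2\ge1-|\varphi|^2=\mathsf E\big[1-\cos\xi\cdot(Y_1-Y_2)\big]\ge c\operatorname{Var}(tx+sy''\mid\mathcal C)\ge ct^2.$$

So $\delta(t,s)\le\eta$ implies $|t|\le C\eta$. Since $\delta(t,0)\le2|t|$, subadditivity then gives $\delta(0,s)\le C\eta$.

By the definition of $\rho$, the variable $y''$ differs from any given constant by more than $1/2$ with probability at least $p$. So $U=y''_1-y''_2$ satisfies $\mathsf P(|U|>1/2)\ge p$.

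Condition on $|U|>1/2$. If $\delta(0,s)\le C\eta$, then with conditional probability at least $1/2$ we have $1-\cos sU\le C\eta^2/p$. For each fixed $U$ with $|U|>1/2$, this inequality holds on a set of $s\in[-c,c]$ of measure at most $C\eta p^{-1/2}$. By Fubini's theorem, the admissible values of $s$ have measure at most $C\eta p^{-1/2}$. Together with $|t|\le C\eta$, this proves (6).

*Step 4: from local to global.* Return to the original coordinates. Let $R=L^{1/2}$, and let $D_R$ be the centred disc of radius $R$. A Gaussian majorant and Lemma 10 give, whp,

$$Q:=R^{-2}\int_{D_{2R}}|\varphi|^2\le C\,\mathsf Ee^{-R^2|Y_1-Y_2|^2/2}\le CN^{-1}\log^2N.$$

Let $\eta\le1/2$, and suppose $A_\eta\cap(\xi+\frac12\mathcal P)$ contains a point $\xi_0$. By subadditivity this set lies in $\xi_0+(A_{2\eta}\cap\mathcal P)$. Also $\delta(\xi)\le3/4$, so $|\varphi(\xi)|\ge1/2$. For every $\xi$, therefore,

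$$|A_\eta\cap(\xi+\tfrac12\mathcal P)|\le C\eta^2p^{-1/2}|\mathcal P|\,|\varphi(\xi)|^2.$$

Integrating over $\xi\in D_{2R}$ gives $R^{-2}|A_\eta\cap D_R|\le C\eta^2p^{-1/2}Q$.

We have $|\varphi|^{2k}\le e^{-k\delta^2}$ everywhere, and $|\varphi|\le7/8$ outside $A_{1/2}$. Hence

$$R^{-2}\int_{D_R}|\varphi|^{2k}\le\frac{Cp^{-1/2}Q}{k}+Q\Big(\frac78\Big)^{2k-2}\le\frac{CN^{-1/4}\log^2N}{k}.$$

If $|\nabla S_k|\le1/R$, its planar image has length at most $3/R$. This image has characteristic function $|\varphi|^{2k}$, so Esseen's inequality proves the lemma. ∎

### Absence of revivals

We now prove (A2), which contains Theorem 2. The fourth moment bound gives $1-|r(s)|^2\ge s^2/2$ for $0\le s\le s_1$, where $s_1>0$ is a constant.

Fix $c>0$ and put $\eta=L^{-c}$. The function $\delta(s)=\sqrt{2-2|r(s)|}$ is subadditive, and $\delta(s)\le2|s|$.

Suppose that $\delta(s_*)\le\eta^2$ for some $s_*\in[s_1,3L]$. Then $\delta\le3\eta$ on the disjoint intervals $[js_*-\eta,\,js_*+\eta]$, for $1\le j\le1/\eta$. Their total length is at least one. With $k=\lfloor\eta^{-2}\rfloor$ and $L'=4L/\eta$, it follows that

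$$\int_0^{L'}|r(s)|^{2k}ds\ge e^{-10}.$$

On the other hand, apply Lemmas 8 and 9 with $\lambda=\eta^{-1/2}$. Whp the same integral is at most

$$CL'N^{C_m}\eta^{m/2}+L'\mathcal E,\qquad\langle L'\mathcal E\rangle\le CN^7\eta^{1/2}+o(1).$$

For a fixed $m$ with $cm/2>1+c$, both terms tend to zero in probability.

So whp $1-|r(s)|^2\ge\delta(s)^2/2\ge L^{-4c}/2$ throughout $[s_1,3L]$. Since $c$ is arbitrary, this proves (A2) and Theorem 2. ∎

### Proof of Theorem 1

By (A2), the terms with $k>L^{1/4}$ contribute $o(1)$ to $\sum_k|r(s)|^{2k}$, uniformly on $[1,3L]$.

For the other terms, apply Lemma 8 with $L'=3L$ and $\lambda=L^{-1/2}$. The errors $\mathcal E$ have total mean $O(N^7L^{-1/4})$. Lemma 11, and Lemma 9 with $m=3$, then give whp

$$\frac1L\int_1^{3L}\frac{|r|^2}{1-|r|^2}\le C\sum_{k\ge1}\min\Big(\frac{N^{-1/4}\log^2N}{k},\ \frac{N^{C_3}}{k^{3/2}}\Big)+o(1)\le CN^{-1/4}\log^3N+o(1).$$

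This is (A3). Thus (A1)–(A3) hold in probability. Every subsequence has a further subsequence along which they hold almost surely, and there Proposition 3 gives (a) and (b) for the random phase model.

For the upper bound in (c), whp $|f'|\le L^\varepsilon$ on the window. Each unit interval on which $\min|f|\le e^{-aN}$ then contains an interval of length $e^{-aN}L^{-\varepsilon}$ on which $|f|\le2e^{-aN}$. The set where $|f|\le2e^{-aN}$ has expected length $O(Le^{-2aN})$. Hence whp $\mathcal N(a)\le L^{1+2\varepsilon}e^{-aN}$. This also covers $a>b$.

For the lower bound, cut the window into pieces of length $Ke^{aN}$ and apply (a) at that length. Each piece contains a point with $|f|<e^{-aN}$ with probability $1-e^{-K/\sqrt\pi}+o(1)$. By Markov's inequality, at least half of the pieces do so, with probability at least $1-2e^{-K/\sqrt\pi}-o(1)$. A unit interval meets at most two pieces, and $K$ is arbitrary. This gives (c).

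It remains to pass from random phases to random $t_0$. This follows from the weak convergence of the phases at fixed $N$ and the portmanteau theorem, for these reasons:

- The minimum of $|f|$ is continuous in $\zeta$, and the event in (b) is open.
- The sum of a continuous, compactly supported test function over the spikes is continuous at every $\zeta$ for which $(|f|^2)''>0$ on the relevant sublevel set. This holds whp by Proposition 3.
- $\mathcal N(a)$ is lower semicontinuous. Our upper bound applies to the larger count with non-strict inequality, which is upper semicontinuous.

This proves Theorem 1. ∎

## 5 Conclusions

In typical late windows, the infinite-temperature SFF of quartic SYK with $N\equiv2\bmod4$ behaves as Bunin, Foini and Kurchan proposed. Its deepest spikes all come from simple Fisher zeroes, the number of spikes obeys their large deviation law, and the deepest ones are asymptotically independent. The proof uses no information on level repulsion. It uses instead that the levels respond to the couplings in many independent ways.

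Two limitations remain. First, we do not bound the averaging time $T$ in Theorem 1, so that theorem says nothing about the ramp or the onset of the plateau.

Second, the SYK results are at infinite temperature. Proposition 3 allows thermal weights $w_i\propto e^{-2\beta_RE_i}$, once the levels are centred and rescaled, and Lemma 7 does not involve the temperature. The degree count in Lemma 8 and the discriminant bound in Lemma 10, however, weigh all levels equally. Verifying (A1)–(A3) at finite temperature is open.

## References

[1] J. Cotler et al., *Black holes and random matrices*, JHEP 05, 118 (2017).

[2] R. E. Prange, *The spectral form factor is not self-averaging*, Phys. Rev. Lett. 78, 2280 (1997).

[3] G. Bunin, L. Foini and J. Kurchan, *Fisher zeroes and the fluctuations of the spectral form factor of chaotic systems*, arXiv:2207.02473.

[4] B. Derrida, *The zeroes of the partition function of the random energy model*, Physica A 177, 31 (1991).

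[5] Z. Kabluchko and A. Klimovsky, *Complex random energy model: zeros and fluctuations*, Probab. Theory Relat. Fields 158, 159 (2014).

[6] D. Charamis, M. Kulkarni, J. Kurchan and L. Foini, *Quenched properties of the spectral form factor*, arXiv:2509.14406.

[7] L. Campos Venuti, J. Odavić and A. Hamma, *Integrability and chaos via fractal analysis of spectral form factors: Gaussian approximations and exact results*, arXiv:2505.05199.

[8] L. Benigni and G. Cipolloni, *Local law and delocalization for the Sachdev-Ye-Kitaev model*, arXiv:2608.03771.

[9] O. Yakir and O. Zeitouni, *The minimum modulus of Gaussian trigonometric polynomials*, arXiv:2006.08943.

[10] N. A. Cook and H. H. Nguyen, *Universality of the minimum modulus for random trigonometric polynomials*, arXiv:2101.07203.

[11] M. Michelen and J. Sahasrabudhe, *Random polynomials: the closest roots to the unit circle*, arXiv:2010.10869.

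[12] M. Kotowski and M. Oszmaniec, *Tight bounds on recurrence time in closed quantum systems*, arXiv:2601.10409.

[13] W. Lee, S. Pilatowsky-Cameo and S. Choi, *Sustained growth of quantum circuit complexity in many-body Hamiltonian dynamics*, arXiv:2609.26885.

[14] M. Biskup and O. Louidor, *Extreme local extrema of two-dimensional discrete Gaussian free field*, Commun. Math. Phys. 345, 271 (2016).

[15] T. M. Liggett, *Random invariant measures for Markov chains, and independent particle systems*, Z. Wahrsch. Verw. Gebiete 45, 297 (1978).

[16] E. A. Carlen and E. H. Lieb, *Optimal hypercontractivity for Fermi fields and related non-commutative integration inequalities*, Commun. Math. Phys. 155, 27 (1993).

[17] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8, 233 (2001).

[18] C.-G. Esseen, *On the Kolmogorov-Rogozin inequality for the concentration function*, Z. Wahrsch. Verw. Gebiete 5, 210 (1966).

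[19] Y. He, *On eigenvectors of the SYK model*, arXiv:2609.35024.

[20] Y. Huang and A. W. Harrow, *Quantum entropy thermalization*, arXiv:2302.10165.

[21] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B 44, 9 (1981).

[22] G. Halász, *Estimates for the concentration function of combinatorial number theory and probability*, Period. Math. Hungar. 8, 197 (1977).
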